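\documentclass[12pt]{article}
\usepackage{mathptmx}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{definition}
\newtheorem*{example*}{Example}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}

\begin{document}
\title{\textbf{Utilitarian Beliefs in the Long Run: A Short Proof of a Corrected Equilibrium Theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nait El Barj and Sautory model a group whose members choose between a leader's hateful signal, a policymaker's signal and no signal, and then average their beliefs. Two of the three claims in their main theorem are false as printed. We correct them and give a short, self-contained proof of the corrected theorem. With independent uniform types, vanishing individual influence and a punishment $0<\chi<1/2$, the long-run level of hatred in a large group is not $1-\chi$ but the root in $(1/2,1)$ of $c=1-\chi-\chi(2c-1)^2/3$. In a finite group, the consensus converges once it enters an invariant interval on which choices are constant. It is asymptotically periodic under a hypothesis on discontinuities that the authors add in their appendix. Without that hypothesis, it is asymptotically periodic for every punishment outside a set of Hausdorff dimension zero. A two-agent example shows that this exceptional set cannot be removed.
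\end{abstract}

\begin{center}
\emph{``The eternal hourglass of existence is turned upside down again and again'' -- Friedrich Nietzsche, The Gay Science, \S341.}
\end{center}

\section{Introduction and motivation}

Some arguments are never settled. Think of two neighbours, one of whom repeats every accusation that a demagogue makes against a minority. The other goes along with him until the talk becomes dangerous, and then consults a more reliable source. Their shared opinion cools, she stops checking, and it heats up again. Will they fall into a regular cycle? And what happens when there are millions of them?

Nait El Barj and Sautory (2024), henceforth NS, ask these questions in a model where holding a belief brings both pleasure and a risk of punishment. Their main theorem, Proposition 5 of their paper, makes three claims about the consensus belief. First, in a large group with independent uniform types it tends to $1-\chi$, where $\chi$ is the punishment. Second, in a finite group it follows a piecewise affine map and is drawn to the fixed point of the first invariant piece that it visits. Third, it is otherwise eventually periodic. Their appendix restricts the first claim to $\chi<1/2$ and adds to the third a hypothesis on the discontinuities of the iterated map.

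The theorem cannot be proved as printed. The value $1-\chi$ is wrong for every $\chi\in(0,1/2)$, because its derivation treats two dependent random variables as independent. The third claim must be read as convergence to a cycle, since exact repetition can fail even under the added hypothesis. Without the hypothesis, convergence to a cycle can fail as well.

We prove the theorem with these corrections, and we make explicit the condition on influence weights that the law of large numbers requires. The proof involves no sorting of agents into classes and no explicit formulas for iterates. The large-group limit comes from the variance of a uniform variable, and periodicity comes from the pigeonhole principle. We also show that, in any finite group where hatred gets started, the added hypothesis holds for all punishments outside a set of Hausdorff dimension zero. This step rests on one observation: a short interval that passes near a switching threshold typically needs a long time to return there.

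Section 2 sets out the model and Section 3 discusses earlier work. Section 4 states and interprets the results, and Section 5 concludes. All proofs are in the Appendix.

\section{Model}

We use the model with diverse information of NS (Section 4.2). A group has $N$ agents. Agent $i$ has a desire to blame $\sigma_i\in(0,1)$, gives credibility $\phi_i\in(0,1)$ to the leader and $1-\phi_i$ to the policymaker, and has influence $w_i>0$, where $\sum_iw_i=1$. The punishment is $\chi>0$.

Given the last consensus $c\in[0,1]$, she samples the policymaker ($P$), keeps the consensus ($C$) or samples the leader ($L$):
\[
\begin{array}{c|c|c}
\text{choice}&\text{belief }b&\text{expected utility}\\ \hline
P&\phi_ic&\chi(1-2b)-\sigma_i(1-\phi_i)\\
C&c&\chi(1-2b)\\
L&\phi_i+(1-\phi_i)c&\chi(1-2b)+\sigma_i\phi_i
\end{array}
\]
She maximises utility. As in NS, ties go to the option listed first. If $b_i(c)$ is the belief she chooses, communication produces the new consensus
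\[
F(c)=\sum_iw_ib_i(c),\qquad c_{k+1}=F(c_k),\qquad c_0=0.
\]

Put $s_i=\sigma_i/(2\chi)$ and let $d_i(c)=\phi_i(1-c)+(1-\phi_i)c$ be the gap between her beliefs under $L$ and $P$. Subtracting utilities gives
\begin{equation}\label{eq:diff}
\begin{gathered}
U_C-U_P=2\chi(1-\phi_i)(s_i-c),\qquad U_L-U_C=2\chi\phi_i\bigl(s_i-(1-c)\bigr),\\
U_L-U_P=2\chi\bigl(s_i-d_i(c)\bigr).
\end{gathered}
\end{equation}
She therefore chooses
\begin{equation}\label{eq:rule}
P\ \text{ if }s_i\le\min\{c,d_i(c)\},\qquad L\ \text{ if }s_i>\max\{1-c,d_i(c)\},\qquad C\ \text{ otherwise.}
\end{equation}
A \emph{profile} lists one choice for each agent. A \emph{cell} is the set of all $c$ at which a given profile is chosen, when that set is nonempty. A cell $I$ is \emph{invariant} if $F(I)\subseteq I$.

Label the agents so that $\sigma_1$ is largest. If $\chi\ge\sigma_1/2$, everyone chooses $C$ at $c=0$, so $c_k=0$ for all $k$ and hatred never starts. If $\chi<\sigma_1/2$, agent 1 always chooses $L$. Each profile in which she does so defines an affine map of $c$, which we call a \emph{branch}. There are at most $3^N$ branches, and they do not depend on $\chi$. They send $[0,1]$ into itself and have slopes in $(0,\lambda]$, where
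\[
\lambda=1-w_1\phi_1<1.
\]

We call $(c_k)$ \emph{asymptotically periodic} if, for some $p\ge1$, each subsequence $(c_{j+pk})_{k\ge0}$ converges. This holds whenever $\sum_k|c_{k+p}-c_k|<\infty$.

\begin{example*}
For the two neighbours of the introduction, take
\[
(w_1,w_2)=(\tfrac14,\tfrac34),\qquad\phi_1=\phi_2=\tfrac12,\qquad(\sigma_1,\sigma_2)=(\tfrac9{10},\tfrac15),\qquad\chi\in[\tfrac5{24},\tfrac14].
\]
Let $t=s_2=1/(10\chi)$, which ranges over $[\frac25,\frac{12}{25}]$. Agent 1 always chooses $L$. Agent 2 chooses $C$ when $c<t$ and $P$ otherwise. Hence
\[
F(c)=\begin{cases}A(c):=(1+7c)/8,&c<t,\\ B(c):=(1+4c)/8,&c\ge t.\end{cases}
\]
Since $B(t)<t<A(t)$, neither cell is invariant. For $\chi=1/4$ the consensus begins, to three decimals, with $0$, $0.125$, $0.234$, $0.330$, $0.414$, $0.332$, $0.415$, and approaches the cycle $\{\frac13,\frac5{12}\}$.
\end{example*}

\section{Dynamical background and related literature}

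The model of NS combines utility from beliefs, as in Yariv (2002), with the averaging rule of DeGroot (1974). Rule \eqref{eq:rule} is the one obtained in the proof of their Proposition 4. The condition $\max_iw_i\to0$, which their law of large numbers uses implicitly, is the condition for the wisdom of crowds in Golub and Jackson (2010). Our passage from the limiting map to large finite groups uses the usual grid argument for Glivenko--Cantelli theorems.

The map $F$ is a piecewise contraction. Nogueira, Pires and Rosales (2014, 2018) prove that, for fixed branches, such maps are asymptotically periodic for almost every position of the discontinuities. Their invariant quasi-partitions are the idea behind our proof under the added hypothesis of NS. Catsigeras, Guiraud, Meyroneinc and Ugalde (2011) show in general that an attractor which avoids the discontinuities consists of cycles. Chazelle (2012) obtains limit cycles under random perturbation for a broad class of opinion dynamics.

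The work closest to our treatment of typical punishments is Gaiv\~ao (2022). He shows that the exceptional set has dimension zero when the branches are injective and all discontinuities are translated together. Gaiv\~ao and Pires (2024) give an almost-everywhere criterion for general families. We take from these papers the plan of covering the attractors of all nearby maps by one small set. Related counting arguments appear in Buzzi (2001).

Our simplification lies in how this plan is carried out. Gaiv\~ao tracks the preimages of the discontinuities as the parameter moves, bounds the growth of itineraries, builds a limit set from them, and concludes through a quasi-partition. We push short intervals forward, which yields the cover directly, and conclude by comparing two nearby points of one orbit. The argument also allows thresholds that coincide or move at different speeds, as they may in this model.

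Aperiodic orbits of contractions with two branches are well known; see Bugeaud (1993) and, for unequal slopes, Laurent and Nogueira (2021). We use the classical rotation number argument to show that they occur in the model of NS.

\section{Application to the dynamics of hatred}

\subsection{The equilibrium level of hatred}

Statements 1 to 3 below correspond to the three claims of NS. Statement 4 describes what holds without their added hypothesis.

\begin{prop}\label{main}
\leavevmode
\begin{enumerate}
\item Let all the $\sigma_i$ and $\phi_i$ be independent and uniform on $(0,1)$. Let the weights be deterministic, with $\max_iw_i\to0$ as $N\to\infty$. If $\chi\ge1/2$, then $c_k=0$ for all $k$. If $\chi<1/2$, the equation
\begin{equation}\label{eq:star}
c^*=1-\chi-\frac{\chi}{3}(2c^*-1)^2
\end{equation}
has a unique solution in $(1/2,1)$, and $F$ converges uniformly, in probability, to a map whose orbit from $0$ increases to $c^*$. Moreover, for each $\varepsilon>0$ there is $k_0$ such that
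\[
\lim_{N\to\infty}\mathbb P\bigl(|c_k-c^*|\le\varepsilon\text{ for all }k\ge k_0\bigr)=1.
\]
\end{enumerate}
Now fix any $N$, types and weights, and let $\chi<\sigma_1/2$, so that hatred gets started. The following hold for every $c_0\in[0,1]$.
\begin{enumerate}
\setcounter{enumi}{1}
\item The cells are at most $2N+1$ intervals, whose endpoints in $(0,1)$ are exactly the discontinuities of $F$ there. On a cell $I$ we have $F(c)=z_I+\beta_I(c-z_I)$ for constants $z_I$ and $\beta_I\in(0,\lambda]$. If $z_I\in I$, then $I$ is invariant and $z_I$ is a fixed point attracting all of $I$. If the consensus visits an invariant cell $I$, it stays there and converges geometrically to $z_I$.

\item Let $D_n$ be the set of discontinuities of $F^n$. The consensus is asymptotically periodic if, for some $n\ge1$,
\begin{equation}\tag{H}\label{H}
F^{-(n+1)}(D_n)\subseteq D_n.
\end{equation}

\item There is a relatively closed set $E\subset(0,\sigma_1/2)$ of Hausdorff dimension zero, independent of $c_0$, with the following property. For $\chi\notin E$, condition \eqref{H} holds for all large $n$, the sequence of profiles is eventually exactly periodic, and the consensus converges to an attracting periodic orbit of $F$. This orbit has at least two points unless the consensus visits an invariant cell.
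\end{enumerate}
\end{prop}

Solving \eqref{eq:star} gives
\[
c^*=\frac12+\frac{\sqrt{9+24\chi(1-2\chi)}-3}{8\chi}.
\]
At $\chi=1/4$ this is $\sqrt3-1$, where NS obtain $3/4$. The difference is a selection effect. In a polarised group, choosing the leader raises an agent's belief by $d_i(c)$, and her expected punishment rises in proportion. The agents whom the leader would move most are therefore the least likely to listen to him. Part 2 of the proof in NS multiplies the average move by the probability of listening, which omits this negative covariance.

Their policy conclusion survives. Equation \eqref{eq:star} can be written $\chi=(1-c^*)/\bigl(1+(2c^*-1)^2/3\bigr)$, so $c^*$ still depends only on the punishment and strictly decreases with it.

Condition \eqref{H}, required for all large $n$, is the hypothesis added in Part 4 of the proof in NS. By statement 4, it can fail only on a nowhere dense set of punishments of measure zero. For $\chi\notin E$, each agent eventually either keeps one choice or repeats a fixed cycle of choices.

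\subsection{The limits of periodicity}

Neither of the two qualifications that we have attached to periodicity can be dropped.

\begin{prop}\label{counter}
In the Example, where $c_0=0$ and no cell is invariant:
\begin{enumerate}
\item for every $\chi\in[\frac5{24},\frac14]$, the consensus never takes the same value twice;
\item for uncountably many of these $\chi$, it is not asymptotically periodic.
\end{enumerate}
\end{prop}

The first statement covers a whole interval of punishments, so it includes values at which \eqref{H} holds for all large $n$. The second shows that two agents are enough for the level of hatred to fluctuate forever without approaching a cycle.

\section{Conclusion}

The picture drawn by Nait El Barj and Sautory holds after two corrections. In a large uniform group with vanishing individual influence and $\chi<1/2$, hatred settles at a level determined by the punishment, but below $1-\chi$. In a finite group, it approaches a fixed point or a cycle for all punishments outside a set of dimension zero, which can be uncountable. Both positive results follow by elementary arguments from the three utility comparisons in \eqref{eq:diff}.

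\section*{References}
\begingroup
\leftskip=2em \parindent=-2em \parskip=3pt

\noindent\hspace*{-2em}Alsed\`a, L., Llibre, J., and Misiurewicz, M. (2000). \emph{Combinatorial Dynamics and Entropy in Dimension One}, 2nd ed. World Scientific.

Bugeaud, Y. (1993). ``Dynamique de certaines applications contractantes, lin\'eaires par morceaux, sur $[0,1)$''. \emph{C. R. Acad. Sci. Paris, S\'erie I} 317: 575--578.

Buzzi, J. (2001). ``Piecewise isometries have zero topological entropy''. \emph{Ergodic Theory and Dynamical Systems} 21: 1371--1377.

Catsigeras, E., Guiraud, P., Meyroneinc, A., and Ugalde, E. (2011). ``On the asymptotic properties of piecewise contracting maps''. arXiv:1108.1501.

Chazelle, B. (2012). ``The dynamics of influence systems''. arXiv:1204.3946.

DeGroot, M. H. (1974). ``Reaching a consensus''. \emph{Journal of the American Statistical Association} 69: 118--121.

Gaiv\~ao, J. P. (2022). ``Hausdorff dimension of the exceptional set of interval piecewise affine contractions''. arXiv:2211.14140.

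Gaiv\~ao, J. P., and Pires, B. (2024). ``Multi-dimensional piecewise contractions are asymptotically periodic''. arXiv:2405.08444.

Golub, B., and Jackson, M. O. (2010). ``Na\"ive learning in social networks and the wisdom of crowds''. \emph{American Economic Journal: Microeconomics} 2(1): 112--149.

Laurent, M., and Nogueira, A. (2021). ``Dynamics of 2-interval piecewise affine maps and Hecke--Mahler series''. \emph{Journal of Modern Dynamics} 17: 33--63.

Nait El Barj, H., and Sautory, T. (2024). ``Utilitarian beliefs in social networks: explaining the emergence of hatred''. arXiv:2401.07178.

Nogueira, A., Pires, B., and Rosales, R. A. (2014). ``Piecewise contractions defined by iterated function systems''. arXiv:1408.1663.

Nogueira, A., Pires, B., and Rosales, R. A. (2018). ``Topological dynamics of piecewise $\lambda$-affine maps''. \emph{Ergodic Theory and Dynamical Systems} 38: 1876--1893.

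Yariv, L. (2002). ``I'll see it when I believe it: a simple model of cognitive consistency''. Working paper.
\par\endgroup

\appendix
\section{Appendix: Proofs}

\subsection*{Proof of Proposition \ref{main}}

\noindent\textbf{Part 1.} \emph{Large uniform groups.}
\begin{proof}
If $\chi\ge1/2$, then $\chi\ge\sigma_1/2$ and $c_k=0$ by Section 2. Let $\chi<1/2$ and put $f(c)=\mathbb E\,b_i(c)$. The variable $s_i$ is independent of $\phi_i$ and uniform with density $2\chi<1$, so $\mathbb P(s_i\le x)=2\chi x$ on $[0,1]$. The variable $d=d_i(c)$ is uniform between $c$ and $1-c$, with mean $1/2$ and variance $(2c-1)^2/12$. By \eqref{eq:rule},
\[
f(c)=\begin{cases}
c-\frac c2\cdot2\chi c+\frac{1-c}2\bigl(1-2\chi(1-c)\bigr),&c\le\frac12,\\[3pt]
\frac c2+\mathbb E\bigl[d(1-2\chi d)\bigr],&c\ge\frac12.
\end{cases}
\]
That is,
\[
f(c)=\frac{1-\chi+c}{2}-\kappa\chi(2c-1)^2,\qquad\kappa=\tfrac12\text{ on }[0,\tfrac12],\quad\kappa=\tfrac16\text{ on }(\tfrac12,1].
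\]
Thus $f$ is continuous and $f'\ge1/6$. On $[0,\frac12]$ the function $f(c)-c$ is concave and positive at both ends, hence positive. On $[\frac12,1]$ it decreases strictly to $-2\chi/3$. So it has a single zero $c^*$, which lies in $(\frac12,1)$ and is given by \eqref{eq:star}. For $c<c^*$ we have $c<f(c)<c^*$, so $f^k(0)$ increases to $c^*$.

Next we compare $F$ with $f$. Fix $m\ge1$. For $g\in\{0,\frac1m,\dots,1\}$, let $Z_i(g)$ indicate that $s_i$ is within $1/m$ of one of $g$, $1-g$, $d_i(g)$. Then $\mathbb EZ_i(g)\le6/m$. If $|c-g|\le1/m$ and $Z_i(g)=0$, the differences \eqref{eq:diff} have the same signs at $c$ and $g$. Therefore
\[
|b_i(c)-b_i(g)|\le1/m+Z_i(g)\qquad\text{whenever }|c-g|\le1/m.
\]
Both $F(g)$ and $\sum_iw_iZ_i(g)$ have variance at most $\sum_iw_i^2\le\max_iw_i$. By Chebyshev's inequality, with probability tending to one, $|F(g)-f(g)|\le1/m$ and $\sum_iw_iZ_i(g)\le7/m$ at every grid point. The display then gives $|F(c)-F(g)|\le8/m$ and $|f(c)-f(g)|\le7/m$, so $\sup|F-f|\le16/m$. As $m$ is arbitrary, $F\to f$ uniformly in probability.

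Finally, take $\varepsilon$ so small that $a=c^*-\varepsilon$ and $b=c^*+\varepsilon$ lie in $(0,1)$. Choose $\eta>0$ with $f(c)\ge c+2\eta$ on $[0,a]$ and $f(b)\le b-\eta$. Suppose $\sup|F-f|\le\eta$. Then $F(c)\ge c+\eta$ on $[0,a]$, and since $f$ is increasing, $F$ maps each of $[0,b]$ and $[a,1]$ into itself. Hence $c_k\in[a,b]$ for all $k\ge1/\eta$.
\end{proof}

\noindent\textbf{Part 2.} \emph{Invariant cells.}
\begin{proof}
The differences \eqref{eq:diff} are affine in $c$, so each agent makes each choice on an interval and switches at most twice. The cells are therefore at most $2N+1$ intervals, and $F$ is a branch on each. At an endpoint $x\in(0,1)$ of a cell, the profile on one side differs from the profile at $x$. By continuity it is also optimal at $x$. Ties go to the strictly lower belief, so the limit of $F$ from that side exceeds $F(x)$.

Let $z_I$ and $\beta_I$ be the fixed point and slope of the branch used on $I$. For $c\in I$, the point $F(c)$ lies between $c$ and $z_I$, so $I$ is invariant if $z_I\in I$. If $I$ is invariant and $c\in I$, then $F^k(c)=z_I+\beta_I^k(c-z_I)$ for all $k$.
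\end{proof}

\noindent\textbf{Part 3.} \emph{Periodicity under \eqref{H}.}
\begin{proof}
Every iterate of $F$ has finitely many affine pieces, each with positive slope. So $S=\bigcup_{j=0}^nF^{-j}(D_n)$ is finite, and \eqref{H} gives $F^{-1}(S)\subseteq S$. An orbit that stays in $S$ is eventually periodic. Any other orbit eventually avoids $S$. On each component of $[0,1]\setminus S$ the map $F^n$ is continuous, hence $\lambda$-Lipschitz. The image of the component is connected and avoids $S$, so it lies in a single component.

By the pigeonhole principle, there are $a$ and $p\ge1$ such that $c_{a+j}$ and $c_{a+p+j}$ share a component for each $0\le j<n$. Applying $F^n$ repeatedly gives $|c_{k+p}-c_k|\le\lambda^{\lfloor(k-a)/n\rfloor}$ for $k\ge a$, which is summable.
\end{proof}

\noindent\textbf{Part 4.} \emph{Periodicity for typical punishments.}
\begin{proof}
Write $F_\chi$ when $\chi$ varies. The \emph{thresholds} are the real numbers
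\[
s_i,\qquad1-s_i,\qquad\frac{s_i-\phi_i}{1-2\phi_i}\quad(\text{if }\phi_i\ne\tfrac12).
\]
List them as $t_1(\chi),\dots,t_r(\chi)$. Each is a nonconstant affine function of $1/\chi$. The differences \eqref{eq:diff} vanish only at thresholds, except that the last one vanishes identically when $\phi_i=1/2$ and $\chi=\sigma_i$. In all cases the profile is constant on any interval free of thresholds.

Call $\chi$ \emph{regular} if one of the decreasing compact sets $\overline{F_\chi^n([0,1])}$ contains no threshold. Let $E$ be the closure in $(0,\sigma_1/2)$ of the set of values that are not regular.

\medskip\noindent\emph{Step 1: regular values give cycles.}
Choose $n$ and $\delta>0$ such that $Y=F^n([0,1])$ is at distance at least $\delta$ from the thresholds. Choose $a\ge n$ and $p\ge1$ with $|c_{a+p}-c_a|<\delta$. These two points have the same profile, so their images are closer by a factor of at most $\lambda$. By induction, for all $k\ge a$ the points $c_k$ and $c_{k+p}$ have the same profile and $|c_{k+p}-c_k|<\lambda^{k-a}\delta$. So the consensus is asymptotically periodic.

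Its limit points avoid the thresholds, so $F$ agrees with a branch near each of them. They therefore form an attracting periodic orbit. If this orbit is a single point, its cell is visited, and is invariant by Part 2. Lastly, the orbit of any point of $D_j$ meets a threshold, while $F(Y)\subseteq Y$. Hence $D_j\cap Y=\emptyset$, and $F^{-(j+1)}(D_j)$ is empty for $j\ge n$. This gives \eqref{H} for all large indices.

\medskip\noindent\emph{Step 2: $E$ has dimension zero.}
There are countably many compositions of one or more branches, each with one fixed point. Discard the countably many $\chi$ for which a threshold is such a fixed point, and also the values $\chi=\sigma_i$. Fix a remaining value $\chi_0$ and $\varepsilon>0$. Put $Q=3^{Nr}$ and choose $m$ with $Q\lambda^{m\varepsilon}<1$.

For small $\delta>0$, the windows $W_j=[t_j(\chi_0)-2\delta,\,t_j(\chi_0)+2\delta]$ satisfy
\begin{equation}\label{eq:return}
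g(W_j)\cap W_j=\emptyset\quad\text{for every composition $g$ of between $1$ and $m$ branches,}
\end{equation}
because these finitely many continuous maps do not fix $t_j(\chi_0)$. Let $V\subseteq(0,\sigma_1/2)$ be an open interval around $\chi_0$ that contains no $\sigma_i$ and on which $|t_j(\chi)-t_j(\chi_0)|\le\delta$ for all $j$.

Define the \emph{children} of a closed interval $J\subseteq[0,1]$ of length at most $\delta$ as follows. If $J$ is contained in a window, its children are its images under all the branches. Otherwise $J$ contains no threshold for any $\chi\in V$. Then none of the differences \eqref{eq:diff} vanishes on $J\times V$, so one branch is used throughout, and the image of $J$ under it is the only child. In both cases the children cover $F_\chi(J)$ for every $\chi\in V$.

By \eqref{eq:return}, a line of descent of $m$ steps lies in each window at most once. So at most $r$ of its steps offer a choice, each among at most $3^N$ children. It follows that $J$ has at most $Q$ descendants in generation $m$, each of length at most $\lambda^m|J|$.

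Cut $[0,1]$ into $\lceil1/\delta\rceil$ such intervals, and let $K_n$ be the union of their descendants in generation $mn$. It consists of at most $\lceil1/\delta\rceil Q^n$ closed intervals of length at most $\lambda^{mn}$, and it contains $\overline{F_\chi^{mn}([0,1])}$ for all $\chi\in V$. Since $Q\lambda^{m\varepsilon}<1$, the closed set $K=\bigcap_nK_n$ has zero $\varepsilon$-dimensional Hausdorff measure $\mathcal H^\varepsilon$.

If $\chi\in V$ is not regular, one of its finitely many thresholds lies in every $\overline{F_\chi^n([0,1])}$, and hence in $K$. As $K$ is closed, $E\cap V\subseteq\bigcup_jt_j^{-1}(K)$. Each $t_j$ has a locally Lipschitz inverse, so $\mathcal H^\varepsilon(E\cap V)=0$. Countably many such intervals $V$ cover all the values that were not discarded. Thus $\mathcal H^\varepsilon(E)=0$ for every $\varepsilon>0$.
\end{proof}

\subsection*{Proof of Proposition \ref{counter}}

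\noindent\textbf{Part 1.} \emph{No exact repetition.}
\begin{proof}
We have $c_0=0$ and $c_1=1/8$. If $c$ has denominator $2^e$ in lowest terms, with $e\ge3$, then $A(c)$ has denominator $2^{e+3}$ and $B(c)$ has denominator $2^{e+1}$. So the denominators of the $c_k$ increase strictly.
\end{proof}

\noindent\textbf{Part 2.} \emph{No limit cycle.}
\begin{proof}
We use a classical fact (Alsed\`a, Llibre and Misiurewicz 2000, Chapter 3). If $G:\mathbb R\to\mathbb R$ is continuous and nondecreasing, with $G(y+1)=G(y)+1$, then the rotation number $\lim_kG^k(y)/k$ exists, does not depend on $y$, and is continuous in $G$ for the uniform distance.

Let $J=[B(t),A(t))$, of length $\ell=3t/8$. Writing $AB$ for $A\circ B$, we have
\[
B(t)<BA(t)=\frac{12+28t}{64}<AB(t)=\frac{15+28t}{64}<A(t).
\]
Hence $F(J)\subseteq J$. The consensus increases under $A$ until it first reaches or exceeds $t$, and it is then in $J$. Define
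\[
G_t(y)=\begin{cases}
B^{-1}(y),&B(t)\le y\le BA(t),\\
A(t),&BA(t)\le y\le AB(t),\\
A^{-1}(y)+\ell,&AB(t)\le y\le A(t),
\end{cases}
\]
and extend it by $G_t(y+\ell)=G_t(y)+\ell$. This map is nondecreasing in $y$ and jointly continuous in $(t,y)$. After rescaling by $\ell$, the classical fact shows that $\rho(t)=\lim_kG_t^k(y)/(k\ell)$ is continuous in $t$. For $c\in J$,
\begin{equation}\label{eq:inverse}
G_t(F(c))=c+\ell\ \text{ if }c<t,\qquad G_t(F(c))=c\ \text{ if }c\ge t.
\end{equation}
So if $F$ has a cycle in $J$, then $\rho(t)$ is the proportion of its points below $t$. At $t=\frac25$, the cycle $\frac13\mapsto\frac5{12}\mapsto\frac13$ gives $\rho=\frac12$. At $t=\frac{12}{25}$, the cycle $\frac{31}{79}\mapsto\frac{37}{79}\mapsto\frac{169}{316}\mapsto\frac{31}{79}$ gives $\rho=\frac23$. By the intermediate value theorem, $\rho(t)$ is irrational for uncountably many $t$ in between.

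Suppose that, for such a $t$, the sequence $(c_{pk})_k$ converged to $z$ for some $p\ge1$. By \eqref{eq:inverse}, $G_t^p(c_{p(k+1)})-c_{pk}\in\ell\mathbb Z$ for large $k$. Passing to the limit gives $G_t^p(z)-z\in\ell\mathbb Z$. Then $\rho(t)$ is rational, a contradiction.
\end{proof}

\end{document}
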